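\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}\newcommand{\de}{\mathrm d}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S_N}\newcommand{\cE}{\mathcal E}\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}\newcommand{\cK}{\mathcal K}\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}\newcommand{\cX}{\mathcal X}\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}\newcommand{\G}{\mathsf G}\newcommand{\pp}{\mathsf p}
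\newcommand{\bX}{\mathbf X}\newcommand{\bC}{\mathbf C}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bD}{\mathbf D}\newcommand{\bfm}{\mathbf m}
\newcommand{\gsp}{\nabla_{\rm sp}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}\newcommand{\dist}{\operatorname{dist}}

\title{Langevin Dynamics for Pure Spherical Spin Glasses after a Quench:\\
Edwards' Hypothesis and the Exponential Lifetime of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Langevin dynamics for the pure spherical $p$-spin model, $p\ge3$, started from a uniformly random point at any fixed positive temperature at or below the dynamical transition. We prove that the energy comes within any fixed tolerance of the Cugliandolo--Kurchan threshold in dimension-free time and remains there until time $e^{cN}$. In particular it does not reach $E_\infty$ in subexponential time. On the same range of times we prove Edwards' hypothesis to leading exponential order: the law of the dynamics is spread evenly over the threshold states. The main new input applies to every first-order algorithm with Gaussian initialization and a bounded number of steps. Given the disorder, a non-negligible output of such an algorithm has entropy at least the complexity of the threshold, $\frac12\log(p-1)-\frac{p-2}p$.
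\end{abstract}

\section{Introduction}

Let $p\ge3$. The pure $p$-spin Hamiltonian is
\[
H(x)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^Ng_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\]
with independent standard Gaussian coefficients. We normalize inner products by $\la x,y\ra=x\cdot y/N$ and $|x|^2=\la x,x\ra$, and write $h=H/N$, $\xi(t)=t^p$ and $\cS=\{|x|=1\}$. Langevin dynamics at inverse temperature $\beta$ is the diffusion on $\cS$ given by
\begin{equation}\label{eq:langevin}
\de x_t=\Big(\beta\gsp H(x_t)-\frac{N-1}Nx_t\Big)\de t+\sqrt2\,P^\perp_{x_t}\de B_t ,
\end{equation}
where $P_x^\perp$ projects onto $x^\perp$ and $\gsp H(x)=\nabla H(x)-ph(x)x$. It is reversible for the unnormalized Gibbs measure $\G(\de x)=e^{\beta H(x)}\de x$, where $\de x$ is the uniform probability measure. We study a \emph{quench}: $\beta$ is constant, and $x_0$ is uniform and independent of $H$.

Crisanti, Horner and Sommers \cite{CHS} and Cugliandolo and Kurchan \cite{CK} predicted that the dynamics falls out of equilibrium at
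\[
\beta_d=\sqrt{\frac{(p-1)^{p-1}}{p(p-2)^{p-2}}}.
\]
For $\beta\ge\beta_d$ it should settle near critical points of energy $E_\infty=2\sqrt{(p-1)/p}$, the level that separates saddles from local maxima. Its overlap with such a point should be the larger root $q_*\in(0,1)$ of $\beta^2\xi''(q)(1-q)^2=1$. The resulting \emph{threshold energy} is
\begin{equation}\label{eq:E}
\cE=q_*^{p/2}E_\infty+\beta\xi_*,\qquad \xi_*=1-\xi(q_*)-\xi'(q_*)(1-q_*).
\end{equation}

The equations behind this prediction were established for a soft spherical constraint in \cite{BDG}, and energy bounds were obtained in \cite{BGJ,GJW}. Sellke \cite{Sel} proved the prediction in the limit $\beta\to\infty$, where $\cE\to E_\infty$. His lower bound lasts for time $e^{cN}$. His upper bound holds for times that do not grow with $N$, since it rests on the hardness theory for Lipschitz algorithms \cite{HS1,HS2}. The same restriction appears in the theorem of Huang and Sellke \cite{HS3} that the dynamics does not find stable local maxima.

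\paragraph{The Lifetime of the Threshold}
Passing $E_\infty$ is expected to take exponential time. The known exponential lower bounds on the mixing time \cite{BJ,GJ} do not show this. They say that deep wells are hard to leave, whereas one needs to know that all of the exponentially many wells above the threshold are hard to find. To our knowledge, the published sharp upper bounds on the energy are confined to bounded times.

\paragraph{Edwards' Hypothesis}
A second question is which threshold states the dynamics visits. The expected number of critical points near energy $E_\infty$ grows as $e^{N\Sigma}$ \cite{ABC}, where
\[
\Sigma=\frac12\log(p-1)-\frac{p-2}p .
\]
Edwards' hypothesis \cite{EO}, in the form proposed for glassy dynamics in \cite{FV,BKLS}, is that these states are visited with equal weights. This concerns the law of $x_t$ given $H$. It cannot be read off from the energy, which would be the same if the dynamics were confined to an exponentially small fraction of the states. If the hypothesis holds, the free energy of the dynamics is
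\begin{equation}\label{eq:Phi}
\Phi=\Sigma+\beta q_*^{p/2}E_\infty+\frac12\log(1-q_*)+\frac{\beta^2}2\xi_* .
\end{equation}

\subsection{Our Results}

We answer both questions, and the answer to the second is what makes the first accessible. \textbf{Throughout the paper $p\ge3$ and $\beta\in[\beta_d,\infty)$ are fixed.} Constants are chosen before $N$, and $N$ is sufficiently large.

\paragraph{Statements for the Dynamics}

\begin{theorem}\label{thm:energy}
For every $\eta>0$ there are $T,c>0$ such that the quench \eqref{eq:langevin} satisfies
\[
\PP\Big[\sup_{t\in[T,e^{cN}]}|h(x_t)-\cE|\le\eta\Big]\ge1-e^{-cN}.
\]
Moreover there are $\delta,c>0$ such that $\PP\big[\sup_{t\in[0,e^{cN}]}h(x_t)\le E_\infty-\delta\big]\ge1-e^{-cN}$.
\end{theorem}

\begin{definition}
The \textbf{threshold set} $\cT(\eta)$ consists of those $x\in\cS$ with $|h(x)-\cE|\le\eta$ for which some $\sigma\in\cS$ satisfies
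\[
|\gsp H(\sigma)|\le\eta,\qquad|h(\sigma)-E_\infty|\le\eta,\qquad|\la x,\sigma\ra-\sqrt{q_*}|\le\eta .
\]
\end{definition}

Let $\nu_t$ be the law of $x_t$ given $H$, and let $f_t=\de\nu_t/\de\G$.

\begin{theorem}\label{thm:edwards}
For every $\delta>0$ and every sufficiently small $\eta>0$ there are $T,c>0$ with the following property. For each $t\in[T,e^{cN}]$, with probability at least $1-e^{-cN}$,
\[
x_t\in\cT(\eta),\qquad\Big|\frac1N\log\G(\cT(\eta))-\Phi\Big|\le\delta,\qquad\Big|\frac1N\log f_t(x_t)+\Phi\Big|\le\delta .
\]
\end{theorem}

Thus at its typical points, $\nu_t$ agrees up to a factor $e^{2\delta N}$ with the Gibbs measure conditioned on the threshold set.

\begin{remark}
The exponential time scale has the right order. Since $H=O(N)$, the dynamics mixes in time $e^{CN}$, and for large $\beta$ the equilibrium energy exceeds $E_\infty$. We do not compute $c$.
\end{remark}

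\paragraph{Statement of the Entropy Bound}
A \emph{first-order algorithm} is a recursion
\begin{equation}\label{eq:alg}
x_j=\sum_{i<j}\big(a_{ji}x_i+b_{ji}\nabla H(x_i)\big)+c_jz_j,\qquad1\le j\le k .
\end{equation}
Here $k$ and the coefficients are constants, and the $z_j$ are standard Gaussian vectors, independent of each other and of $H$.

\begin{theorem}\label{thm:entropy}
For every $\eps>0$ there is $\rho=\rho(p,\eps)>0$ such that the following holds for every first-order algorithm. If $\cN=\cN(H)$ is any set of at most $e^{N(\Sigma-\eps)}$ points of norm at least $1/2$, then $\PP[\dist(x_k,\cN)\le\rho]\to0$.
\end{theorem}

The radius $\rho$ does not depend on the algorithm, and nothing is assumed about the energy or the gradient at $x_k$. No critical points are counted in the proof. The constant $\Sigma$ arises there as the maximum of a function of one variable.

\paragraph{On the Proofs}
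For Theorem~\ref{thm:entropy} we observe $x_k$ through Gaussian noise and study the posterior of the entire run. The information in the observation is bounded below by a replica symmetric potential, evaluated at a fixed point of a monotone map on matrices. The underlying quadratic form is indefinite, and we do not identify the fixed point. Instead, causality of \eqref{eq:alg} provides a path from it to zero along which the potential decreases. Homogeneity of $H$ shows that this path passes through height $\Sigma$.

Section~\ref{sec:stationary} shows that a measure of small Fisher information is composed of solutions of the Thouless--Anderson--Palmer (TAP) equations. Adding the entropy within such a state to Theorem~\ref{thm:entropy} bounds $f_t$ by $e^{-N(\Phi-\delta)}$ at a bounded time, outside a negligible event. By invariance of $\G$ the bound persists forever.

It remains to rule out a slow climb through wells. Over an exponentially long time the trajectory is away from TAP states only boundedly often. Between these episodes it follows a chain of wells, and we show that such chains can be shortened to bounded length. A successful climb could therefore be reproduced, with a bounded number of gradient evaluations, from its last visit to the threshold set. The points from which this is possible have Gibbs weight at most $e^{N(\Phi-a)}$, where $a>0$ does not depend on the number of evaluations. The density bound keeps the dynamics away from them.

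Several tools are borrowed. Treating the noise as a second set of variables is the formalism of \cite{MSR}. The use of many orthogonal replicas is due to Subag \cite{SubTAP}, and potentials for monotone recursions appear in \cite{YJNP}. Measures of small Fisher information were proposed as a tool for slow chains in \cite{BCESZ,LMRRW}. We use a version of Bolthausen's iteration and conditioning argument \cite{Bol}, stochastic localization as in \cite{Eld,AMS}, and a count of approximate critical points in the spirit of \cite{HS4}.

\paragraph{On Mixed $p$-Spin Models}
Purity is used in Lemma~\ref{lem:potential}, and through the fact that the energy of a critical point determines the bulk of its Hessian spectrum. We make no claim for mixed models; see \cite{LCLR} for recent predictions. We also do not treat $\beta<\beta_d$, where \cite{HMRW} gives sampling guarantees for annealing in part of the range.

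\subsection{Notations and Technical Preliminaries}

Put $n=p-1$. We write $h(x)=\la J,x^{\otimes p}\ra$, where $J$ is a symmetric Gaussian tensor with covariance $I/N$ for the inner product induced by $\la\cdot,\cdot\ra$. For $N\times N$ matrices, $\tau=\tr/N$ and $\|M\|_2^2=\tau(M^\top M)$. The open $r$-neighborhood of a set $A$ is $A^{+r}$. The symbol $\simeq$ means that the difference tends to zero in probability.

Let $\operatorname{cov}(\nabla^2H(a),\nabla^2H(b))=\xi''(\la a,b\ra)$, extended bilinearly. By polynomial interpolation $\nabla^3H(a)[F]$ is a linear combination of Hessians, and its covariance with $\nabla^2H(b)$ is $\xi'''(\la a,b\ra)\la F,b\ra$. The next statement extends the uniform Hessian estimate of \cite{SubAlg} to several points.

\begin{proposition}\label{prop:regular}
There is an event of probability $1-e^{-cN}$, on which we call $H$ \textbf{regular}, where $|\la J,a_1\otimes\dots\otimes a_p\ra|\le C\prod|a_i|$ for all $a_i$, and where for each fixed $l$, uniformly over $S_i=\nabla^2H(a_i)$ with $a_i$ bounded,
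\[
\tau(S_1\cdots S_l)=\sum_{\text{noncrossing pairings}}\ \prod_{\{i,j\}}\operatorname{cov}(S_i,S_j)+o(1).
\]
\end{proposition}

\begin{proof}
The first bound is \cite[Proposition 2.3]{HS1}. For fixed $a_i$, the compressions of the $S_i$ to $\{a_1,\dots,a_l\}^\perp$ are jointly Gaussian GOE matrices with the stated covariance. So the formula holds in probability \cite{Voi}. Where the first bound holds, the trace is $C/N$-Lipschitz in the coefficients $g$, and an error $\eps$ has probability $e^{-cN^2}$. Take a union bound over a net of size $e^{CN}$, then let $\eps\to0$ and $l\to\infty$ slowly.
\end{proof}

Thus Hessians behave as a semicircular family. We use its Wick products, defined by $[\,]=I$, $[S]=S$ and
\begin{equation}\label{eq:wick}
S_0[S_1\cdots S_l]=[S_0S_1\cdots S_l]+\operatorname{cov}(S_0,S_1)[S_2\cdots S_l].
\end{equation}
The mirror rule holds for multiplication on the right. Products of different lengths are asymptotically orthogonal for $\tau$, and $\|[S_1\cdots S_l]\|_2^2=\prod\operatorname{cov}(S_i,S_i)+o(1)$.

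Let $P_t$ be the semigroup of \eqref{eq:langevin}. For regular $H$ its Bakry--\'Emery curvature is at least $-C$. Wang's Harnack inequality \cite{Wan} then gives, for $f\ge0$ and $\alpha>1$,
\begin{equation}\label{eq:harnack}
(P_tf(x))^\alpha\le P_t(f^\alpha)(x')\exp\Big(\frac{C\alpha N|x-x'|^2}{(\alpha-1)\min(t,1)}\Big).
\end{equation}
Since $f_t=P_te^{-\beta H}$ lies between $e^{\pm CN}$, the choice $\alpha=1+|x-x'|$ shows that $N^{-1}\log f_t$ is $C$-Lipschitz for $t\ge1$. It\^o's formula for $\la x_u,x_0\ra$ gives, from any start and for $s\le1\le L$,
\begin{equation}\label{eq:move}
\PP\big[\sup\nolimits_{u\le s}|x_u-x_0|>C(Ls)^{1/4}\big]\le e^{-LN}.
\end{equation}

Given a subspace $\cK_0$ and independent standard Gaussian \emph{seeds} $z_j$, define the \emph{Krylov spaces}
\[
\cK_{j+1}=\cK_j+\operatorname{span}\{\nabla H(y):y\in\cK_j\}+\R z_{j+1}.
\]
Their dimensions are bounded independently of $N$. By polarization, $\nabla^2H(a)b\in\cK_{j+1}$ for $a,b\in\cK_j$. Let $\pp_d(y,A)$ be the probability over the seeds that $\cK_d$ meets $A$, when $\cK_0=\R y$. Conditioning on the first $d$ seeds gives
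\begin{equation}\label{eq:compose}
\pp_{d+d'}(y,A')\ge\pp_d(y,A)\inf_{y'\in A}\pp_{d'}(y',A').
\end{equation}

\begin{lemma}\label{lem:euler}
Given $T,r,L$ there is $d$ such that the following holds for regular $H$, any $x_0\in\cS$ and $t\le T$. Let $s=t/d$, $z_j=(B_{js}-B_{(j-1)s})/\sqrt s$ and $\cK_0=\R x_0$. Then $\PP[\dist(x_t,\cK_d)\ge r]\le e^{-LN}$. Also, with probability $1-e^{-cN}$, $x_t$ is within $r$ of the $d$-th iterate of
\begin{equation}\label{eq:euler}
\tilde x_{j+1}=\tilde x_j+s\big(\beta\nabla H(\tilde x_j)-(1+p\beta h(\tilde x_j))\tilde x_j\big)+\sqrt{2s}\,z_{j+1},\qquad\tilde x_0=x_0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $P^\perp_x\de B=\de B-x\,\de b$, where $b$ is a scalar Brownian motion of variance $u/N$ at time $u$. Outside probability $e^{-2LN}$, the path oscillates by at most $C_Ls^{1/4}$ in each step, and the $d$ increments $\Delta_jb$ satisfy $\sum_j|\Delta_jb|\le C_{L,T}$. By the dimension-free exponential inequality for vector martingales \cite{KS}, freezing $x$ during each step changes $\int x\,\de b$ by at most $C_{L,T}s^{1/4}$, outside a similar event. Gr\"onwall's inequality now compares $x_t$ with \eqref{eq:euler} modified by the term $-\sqrt2\,\tilde x_j\Delta_jb$. The modified iterates lie in $\cK_d$. For fixed $d$ the modification is arbitrarily small with probability $1-e^{-cN}$.
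\end{proof}

Finally, let
\[
\Psi(v)=\frac1v+\beta^2\big(\xi'(1)-\xi'(1-v)\big),\qquad v_*=1-q_*,\qquad\mu_*=\Psi(v_*).
\]
The function $v^2\xi''(1-v)$ is unimodal, and $\beta\ge\beta_d$ gives $v_*\le1/n$. So $\Psi$ decreases on $(0,v_*]$, then increases, then decreases. Since $\Psi(1-q)-\Psi(1)=\frac q{1-q}(1-\beta^2pq^{p-2}(1-q))$ is nonpositive at $q=1-1/n$, the minimum of $\Psi$ on $(0,1]$ is $\mu_*$. The equation for $q_*$ gives $\mu_*=1+p\beta\cE$. For $\mu\ge\mu_*$ let $v(\mu)\le v_*$ be the smallest solution of $\Psi(v)=\mu$, and set
\[
q(\mu)=1-v(\mu),\qquad\lambda(\mu)=\beta v(\mu)\sqrt{\xi''(q(\mu))}.
\]
Then $\lambda$ is continuous and strictly decreasing, with $\lambda(\mu_*)=1$.

\section{Entropy Bound: Proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}

A small change in the $c_j$ moves the output by a small amount with high probability, so we may assume $c_j>0$. With $X=(x_j)$ and $Z=(z_j)$, rewrite \eqref{eq:alg} as
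\[
z_j=\sum_{i\le j}L_{ji}x_i-\sum_{i<j}B_{ji}\nabla H(x_i),\qquad L_{jj}=1/c_j .
\]
Given $H$, the density of $X$ is $\varrho(X)=(\det L)^N(2\pi)^{-kN/2}e^{-N|Z|^2/2}$, where $|Z|^2=\sum|z_j|^2$.

View $\bX=(X,Z)$ as a linear map from $\R^{2k}$ to $\R^N$ sending basis vectors $e_i$ to $x_i$ and $w_j$ to $z_j$. For tuples, $\la\cdot,\cdot\ra$ is the matrix of overlaps. Overlaps have bounded moments and, by the Gaussian Poincar\'e inequality, vanishing variance. Passing to a subsequence,
\[
\la\bX,\bX\ra\simeq\bC+\Pi,\qquad
\bC=\begin{pmatrix}\bC_{xx}&R\\R^\top&0\end{pmatrix},\qquad
\Pi=\begin{pmatrix}0&0\\0&I\end{pmatrix}.
\]
Here $R$ is lower triangular with diagonal $(c_j)$, so $|\det\bC|=(\det L)^{-2}$. We take $\rho\le1/4$. We may then assume $\lim|x_k|^2\ge1/16$, as otherwise there is nothing to prove.

Define
\[
\theta=p\sum_{i<j}B_{ji}\Sym(w_j\otimes e_i^{\otimes n}),\qquad\Theta(\bX)=\bX^{\otimes p}\theta,\qquad\Xi(Q)=\la\theta,Q^{\otimes p}\theta\ra .
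\]
Then $\la J,\Theta(\bX)\ra=\sum B_{ji}\la z_j,\nabla H(x_i)\ra\simeq0$ and $\la\Theta(\bX),\Theta(\bX')\ra=\Xi(\la\bX,\bX'\ra)$. The gradient $\Xi'(Q)$ has entries $p\la\theta(a,\cdot),Q^{\otimes n}\theta(b,\cdot)\ra$. It maps the positive semidefinite cone monotonically into itself, and $\tr\Xi'(Q)Q=p\,\Xi(Q)$.

\subsection{The Posterior Overlap}

Put $\gamma=32p\Sigma$ and $\Gamma=\gamma e_ke_k^\top$. With fresh standard Gaussians $g,g'$, observe $Y=(y,y')$, where
\[
y=\gamma x_k+\sqrt\gamma\,g,\qquad y'=s\bX+\sqrt s\,g'.
\]
Let $\pi$ be the posterior of $X$ given $(J,Y)$. Set $\bfm=\E_\pi\bX$, $\bQ=\la\bfm,\bfm\ra$ and $\bD=\bC-\bQ$. In unnormalized coordinates, $\frac\de{\de s}\E\tr\operatorname{Cov}_\pi(\bX)=-\E\tr\operatorname{Cov}_\pi(\bX)^2$ \cite{Eld}. We can therefore choose $s\le N^{-1/2}$ with $\E\tr\operatorname{Cov}_\pi(\bX)^2\le CN^{3/2}$. For independent samples $\bX^a$ from $\pi$, and any $(J,Y)$-measurable vector $w$ with bounded moments, it follows that
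\begin{equation}\label{eq:pure}
\la\bX^1-\bfm,\bX^2-\bfm\ra\simeq0,\qquad\la\bX^1-\bfm,w\ra\simeq0 .
\end{equation}
Each $(J,Y,\bX^a)$ has the law of $(J,Y,\bX)$, which supplies all moment bounds needed below.

Let $\mathfrak Q$ be the compact set of matrices $0\preceq Q\preceq\bC+\Pi$ with
\begin{equation}\label{eq:fixed}
\big(\bC^{-1}+\Xi'(Q)+\Gamma\big)(\bC-Q)=I,
\end{equation}
and put $\mathsf e(Q)=\Xi(Q)+\tr\Xi'(Q)(\bC-Q)$.

\begin{lemma}\label{lem:fixed}
We have $\dist(\bQ,\mathfrak Q)\simeq0$ and $\la J,\Theta(\bfm)\ra\simeq\mathsf e(\bQ)$. Moreover $\Xi(\bC)=0$ and $\bC^{-1}=\Lambda-\Xi'(\bC)$, where $\Lambda=\left(\begin{smallmatrix}0&L^\top\\L&-I\end{smallmatrix}\right)$.
\end{lemma}

\begin{proof}
Write $F\doteq F'$ if $\E[\chi(F-F')]\to0$ for every polynomial $\chi$ in $\bQ$ and $\la J,\Theta(\bfm)\ra$.

\emph{Integration by parts in $X$.} Treat $X$ and $Z$ as free variables in
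\[
\mathcal A=\la J,\Theta(\bX)\ra-\tfrac12\tr\Lambda\la\bX,\bX\ra .
\]
At the actual value of $Z$ we have $\nabla_Z\mathcal A=0$ and $\mathcal A=-|Z|^2/2$. Hence $\nabla_X\log\varrho=\nabla_X\mathcal A$ and $\nabla_J\log\varrho=N\Theta(\bX)$, where gradients of $\mathcal A$ are taken for $\la\cdot,\cdot\ra$. Throughout, the likelihood of $y'$ contributes errors $O(\sqrt s)$. Integrate by parts under $\pi$ against $\bX-\bfm$. Since $\tau(\partial z_j/\partial x_i)\simeq L_{ji}$, and the $Z$-rows of $\nabla\mathcal A$ vanish,
\[
\E_\pi\la\nabla\mathcal A,\bX-\bfm\ra-\Gamma\bD\doteq-\begin{pmatrix}I&L^\top\\0&0\end{pmatrix}=-I-\Lambda\Pi .
\]
With $\mathbf F=\nabla_{\bX}\la J,\Theta(\bX)\ra$, this says
\begin{equation}\label{eq:ibpX}
\E_\pi\la\mathbf F,\bX-\bfm\ra\doteq(\Lambda+\Gamma)\bD-I .
\end{equation}

\emph{Integration by parts in $J$.} Let $R_{ab}=\bC$ if $a=b$ and $R_{ab}=\bQ$ otherwise. For replica indices $a_l\le r$ and $u_l\in\R^{2k}$ we claim
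\begin{equation}\label{eq:ibpJ}
\Big\la J,\bigotimes_{l=1}^p\bX^{a_l}u_l\Big\ra\doteq\sum_{b=1}^r\Big\la\theta,\bigotimes_lR_{ba_l}u_l\Big\ra-(r-1)\Big\la\theta,\bigotimes_l\bQ u_l\Big\ra .
\end{equation}
Indeed, the joint density of $(J,Y,X^1,\dots,X^r)$ has logarithmic $J$-gradient $N(-J+\sum_b\Theta(\bX^b)-(r-1)\E_\pi\Theta)$. By \eqref{eq:pure} this yields \eqref{eq:ibpJ} with $\bC+\Pi$ in place of $\bC$, plus two derivative terms. First, a factor $z_j$ depends on $J$. The divergence of $z_j\otimes a_2\otimes\dots\otimes a_p$ through that factor, divided by $N$, is $-\sum_iB_{ji}\prod_l\la x_i,a_l\ra+O(1/N)$. This cancels the terms containing one $\Pi$. No term contains two, because $\theta$ is linear in the $w_j$. Second, $\chi$ depends on $J$ through $\bfm$. Up to $O(1/N)$ this contributes a posterior covariance in which one factor is a $(J,Y)$-measurable linear functional of $\bX$. It vanishes by \eqref{eq:pure}.

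Apply \eqref{eq:ibpJ} to $\la\mathbf F^1,\bX^1\ra-\la\mathbf F^1,\bX^2\ra$. The left side of \eqref{eq:ibpX} becomes
\[
\Xi'(\bC)\bC-\big(\Xi'(\bC)\bQ+\Xi'(\bQ)\bC-\Xi'(\bQ)\bQ\big)=(\Xi'(\bC)-\Xi'(\bQ))\bD .
\]
So $(\Lambda-\Xi'(\bC)+\Xi'(\bQ)+\Gamma)\bD\doteq I$. The same two steps under the prior, with $\bX$ in place of $\bX-\bfm$, give $(\Lambda-\Xi'(\bC))\bC=I$. With one replica, \eqref{eq:ibpJ} gives $\Xi(\bC)\doteq\la J,\Theta(\bX)\ra\doteq0$. With $p$ distinct replicas it gives $\la J,\Theta(\bfm)\ra\doteq\tr\Xi'(\bQ)\bC-n\Xi(\bQ)=\mathsf e(\bQ)$. Taking $\chi$ to be the error in each identity upgrades $\doteq$ to $\simeq$.
\end{proof}

\subsection{The Volume of the Posterior}

For $Q\in\mathfrak Q$ let
\[
\mathsf I(Q)=\frac12\log\Big|\frac{\det\bC}{\det(\bC-Q)}\Big|-\frac12\mathsf e(Q).
\]

\begin{lemma}\label{lem:volume}
For every $\eps>0$, with probability tending to one, $N^{-1}\log(\pi(X)/\varrho(X))\ge\min_{\mathfrak Q}\mathsf I-\eps$.
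\end{lemma}

\begin{proof}
For $Q\in\mathfrak Q$ write $D=\bC-Q=\left(\begin{smallmatrix}A&E\\E^\top&-Q_{zz}\end{smallmatrix}\right)$. By \eqref{eq:fixed} and Lemma~\ref{lem:fixed},
\[
(D^{-1})_{zz}=-I-M,\qquad M=B\big(\xi'(\bC_{xx})-\xi'(Q_{xx})\big)B^\top\succeq0,
\]
with $\xi'$ applied entrywise. Hence $A$ is invertible, and taking Schur complements,
\[
\Omega:=Q_{zz}+E^\top A^{-1}E=(I+M)^{-1},\qquad|\det D|=\det A\det\Omega .
\]
Let $\omega=\tr(I-\Omega)=\tr M\Omega$.

Given $\bfm=(m,\bar z)$ and $X$, put $u=X-m$ and $\tilde Z=\bar z+uA^{-1}E$. Let $T$ be $\Theta(X,\tilde Z)$ minus its first-order Taylor expansion at $\bfm$. Fix a large $r$ and let $\delta=r^{-2}$. Let $\mathcal B_J$ be the set of $(X^1,\dots,X^r)$ for which, for some $Q\in\mathfrak Q$ and some $\bfm$, the following hold to within $\delta$ for all $a,b$:
\begin{gather}
\la\bfm,\bfm\ra=Q,\qquad\la u^a,\bfm\ra=0,\qquad\la u^a,u^b\ra=1_{a=b}A,\label{eq:geom}\\
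|Z^a-\tilde Z^a|^2=\omega,\qquad\la J,T^a\ra=\omega-\mathsf e(Q).\label{eq:energy}
\end{gather}

Posterior samples lie in $\mathcal B_J$ with probability tending to one. To see this use the true $\bfm$ and the point of $\mathfrak Q$ nearest to $\bQ$. Then \eqref{eq:pure} gives \eqref{eq:geom}. It also shows that $Z-\tilde Z$ is asymptotically orthogonal to $X$ and $\tilde Z$, with squared norm $\omega$. As $B\nabla H(X)=LX-Z$, we get $\la J,\Theta(X,\tilde Z)\ra\simeq\la J,\Theta(\bX)\ra+\omega\simeq\omega$. The constant Taylor term is given by Lemma~\ref{lem:fixed}, and the linear one vanishes by \eqref{eq:pure}.

We now bound the volume of $\mathcal B_J$ for regular $H$. At the price of replacing $\delta$ by $C\delta$, restrict $(Q,\bfm)$ to a net of size $r^{CN}$. For a fixed net point, \eqref{eq:geom} defines a set of volume at most $\exp rN(\frac12\log\det(2\pi eA)+C\delta)$. Fix a tuple in it. The Gram matrix of $(X^a,\tilde Z^a)$ is $\bC+\operatorname{diag}(0,\Omega)+O(\delta)$, and $\Xi$ is affine in the $zz$ block. Therefore
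\[
\la T^a,T^b\ra=1_{a=b}\big(\tr M\Omega-\mathsf e(Q)\big)+O(\delta).
\]
Let $P^\perp$ project off the span of $\bfm$ and all $X^a$. The vectors $P^\perp Z^a=-P^\perp B\nabla H(X^a)$ are independent of the $\la J,T^a\ra$. Their coordinates are independent centered Gaussian vectors in $\R^{rk}$. The covariance has blocks $B\xi'(\la X^a,X^b\ra)B^\top$, so it dominates $I_r\otimes M-Cr\delta I$. Thus
\[
\E\exp N\sum_a\Big(\la J,T^a\ra-\tfrac12|P^\perp Z^a|^2\Big)\le\exp rN\Big(\frac{\omega-\mathsf e(Q)}2+\frac12\log\det\Omega+Cr\delta\Big).
\]
Under \eqref{eq:energy} each summand on the left is at least $\omega/2-\mathsf e(Q)-C\delta$. By Markov's inequality,
\[
\E[1_{\rm regular}\operatorname{vol}\mathcal B_J]\le\exp rN\Big(\mathsf s+\frac{C\log r}r\Big),\qquad
\mathsf s=\frac k2\log(2\pi e)+\max_{\mathfrak Q}\frac{\log|\det D|+\mathsf e(Q)}2 .
\]
For large $r$ it follows that the probability that all $r$ samples have $\pi(X^a)\le e^{-N(\mathsf s+\eps/2)}$ tends to zero. By Jensen's inequality the same holds for one sample. Finally $-N^{-1}\log\varrho(X)\simeq\frac k2\log(2\pi e)+\frac12\log|\det\bC|$.
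\end{proof}

\subsection{Causality and Homogeneity}

\begin{lemma}\label{lem:potential}
Every $Q\in\mathfrak Q$ satisfies $\mathsf I(Q)\ge\Sigma$.
\end{lemma}

\begin{proof}
Let $S_0=\Xi'(Q)+\Gamma$ and $D=\bC-Q=(\bC^{-1}+S_0)^{-1}$. The invertible matrix $\bC$ has a zero $k\times k$ block, so it has $k$ positive eigenvalues. The invertible matrix $D$ has $D_{zz}\preceq0$, so it has at least $k$ negative ones. Hence $\bC^{-1}+S$ is invertible whenever $0\preceq S\preceq S_0$. For such $S$, the eigenvalues $s_i$ of $\bC S$ are real and exceed $-1$. Put
\[
Q(S)=\bC-(\bC^{-1}+S)^{-1}=(\bC^{-1}+S)^{-1}S\bC .
\]
Differentiating shows that this map is monotone, with $Q(0)=0$ and $Q(S_0)=Q$. Define
\[
V(S)=\frac12\sum_i\Big(\log(1+s_i)-\frac{s_i}{1+s_i}\Big)-\frac12\Xi(Q(S)).
\]
Then $\mathsf I(Q)=V(S_0)+\frac12\tr\Gamma D$, where $\tr\Gamma D\ge0$, and
\begin{equation}\label{eq:dV}
\de V=\tfrac12\tr\big[(S-\Xi'(Q(S)))\,\de Q(S)\big].
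\end{equation}
Since $\tr SQ(S)=\sum s_i^2/(1+s_i)$, homogeneity of $\Xi$ gives
\begin{equation}\label{eq:virial}
V(S)=\sum_i\mathsf g(s_i)+\frac1{2p}\tr\big[(S-\Xi'(Q(S)))Q(S)\big],\qquad
\mathsf g(s)=\frac12\log(1+s)-\frac{s+s^2/p}{2(1+s)}.
\end{equation}
We have $\mathsf g'(s)=\frac{s(p-2-s)}{2p(1+s)^2}$. So $\mathsf g\ge0$ on $(-1,p-2]$, and $\mathsf g(p-2)=\Sigma$.

If all eigenvalues of $\bC S_0$ are at most $p-2$, then \eqref{eq:virial} gives $\mathsf I(Q)\ge\frac1{2p}\tr\Gamma\bC\ge\gamma/(32p)=\Sigma$.

Otherwise define $S_{j+1}=\Xi'(Q(S_j))$. This sequence decreases to some $S_\infty=\Xi'(Q_\infty)$, where $Q_\infty=Q(S_\infty)$. We claim $S_\infty=0$. Every monomial of $\theta$ that contains $e_i$ contains some $w_j$ with $j>i$, and $\bC w_j\in\operatorname{span}(e_i:i\ge j)$. Downward induction on $j$ therefore gives $S_\infty e_j=0$ and $Q_\infty w_j=0$. Next, a monomial containing $w_j$ otherwise contains only $e_i$ with $i<j$, and $\bC e_j$ involves no $w_l$ with $l>j$. Upward induction gives $S_\infty w_j=0$ and $Q_\infty e_j=0$.

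Join consecutive $S_j$ by segments. At a point $S$ between $S_j$ and $S_{j+1}$ we have $\Xi'(Q(S))\preceq S_{j+1}\preceq S$. Thus $V$ decreases along the path by \eqref{eq:dV}, and $V(S)\ge\sum\mathsf g(s_i)$ on it by \eqref{eq:virial}. At some point of the path the largest $s_i$ equals $p-2$. Hence $V(S_0)\ge\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Condition on $H$ and write $\mathsf d$ for densities of $Y$. By Bayes' rule and the last two lemmas, $\mathsf d(Y|X)/\mathsf d(Y)\ge e^{N(\Sigma-\eps/2)}$ with probability tending to one. Let $\mathsf d'$ be the density of $(\gamma a+\sqrt\gamma g,\sqrt s g')$ with $a$ uniform on $\cN$. By Markov's inequality, $\mathsf d(Y)\ge e^{-\sqrt N}\mathsf d'(Y)$ with probability tending to one. On the event $\dist(x_k,\cN)\le\rho$, keeping only the nearest $a$ gives
\[
N^{-1}\log\big(\mathsf d(Y|X)/\mathsf d'(Y)\big)\le\Sigma-\eps+\gamma\rho^2/2+o(1)
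\]
in probability. These bounds are incompatible if $\gamma\rho^2<\eps$.
\end{proof}

\section{Locally Stationary Measures}\label{sec:stationary}

In this section $H$ is a deterministic sequence of regular Hamiltonians. For a probability measure $\nu$ on $\cS$, let $\cI(\nu)=\int|\gsp\log(\de\nu/\de\G)|^2\de\nu$. We call a sequence $\nu$ \emph{stationary at $\mu$} if $\cI(\nu)\to0$ and $1+p\beta h(x)\simeq\mu$.

We also allow an auxiliary variable $\omega$ and a field $y=y(\omega)$, with $|y|\le C$ with probability tending to one. The pair $(x,\omega)$ is stationary at $\mu$ if $1+p\beta h(x)+\la x,y\ra\simeq\mu$ and the law of $x$ given $\omega$ has vanishing expected Fisher information $\cI$ relative to $e^{x\cdot y}\G(\de x)$. A sequence of vector fields $F(x,\omega)$ is \emph{tame} if $|F|$ and $\|D_xF\|_2$ are uniformly bounded. It is \emph{slow} if in addition $\sup\|D_xF\|_2\to0$.

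\subsection{The TAP Center}

Let $v_0=0$, $q_k=1-v_k$ and $m^0=x$. Define
\begin{equation}\label{eq:tapiter}
\frac1{v_{k+1}}=\mu-\beta^2(\xi'(1)-\xi'(q_k)),\qquad
m^{k+1}=v_{k+1}\big(\beta\nabla H(m^k)+y-\beta^2v_k\xi''(q_k)m^{k-1}\big).
\end{equation}

\begin{proposition}\label{prop:center}
Suppose $(x,\omega)$ is stationary at $\mu$. Then $\mu\ge\mu_*$. With $v=v(\mu)$ and $q=q(\mu)$, there is a slow field $m$, the \textbf{center}, with $|m|\le2$ and
\[
|m-m^k|^2\simeq v-v_k,\qquad|m|^2\simeq q,\qquad\beta\nabla H(m)+y\simeq\big(v^{-1}+\beta^2v\xi''(q)\big)m .
\]
Moreover $\la x-m,F\ra\simeq0$ for every slow $F$.
\end{proposition}

\begin{proof}
We may condition on $|y|\le C$. Say that $u$ \emph{has kernel} $\cM$ if $\E[\la u,F\ra-\tau(\cM DF)]\to0$ for all tame $F$. The divergence theorem on $\cS$ shows that $\mu x-\beta\nabla H(x)-y$ has kernel $I$. Put
\[
u_k=x-m^k,\qquad S_k=\nabla^2H(m^k),\qquad B_k=\int_0^1\nabla^2H(m^k+tu_k)\,\de t .
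\]
Set $\cM_0=0$ and $\cM_{k+1}=v_{k+1}(I+\beta[\cM_kB_k])$, where the bracket appends a letter to each Wick product. We prove by induction that $v_k\in(0,1]$ for $k\ge1$, that $u_k$ has kernel $\cM_k$, and that
\begin{equation}\label{eq:induct}
\la m^j,m^k\ra\simeq q_k\quad(j\le k),\qquad Dm^k\simeq\beta^kv_k\cdots v_1[S_{k-1}\cdots S_0]\quad\text{in }\|\cdot\|_2 .
\end{equation}

Assume this up to $k\ge1$, and test the kernel of $u_k$ against $B_kF$. With $T_t=\nabla^3H(m^k+tu_k)[F]$,
\[
\E\la B_ku_k,F\ra=\E\Big[\tau(\cM_kB_kDF)+\int_0^1\big(t\,\tau(\cM_kT_t)+(1-t)\tau(\cM_kT_tDm^k)\big)\de t\Big]+o(1).
\]
The products in $\cM_k$ have length less than $k$. So \eqref{eq:wick} gives
\begin{align*}
\cM_kB_k&=[\cM_kB_k]+\beta v_k\operatorname{cov}(B_{k-1},B_k)\cM_{k-1},\\
\tau(\cM_kT_t)&\simeq\beta v_kv_{k-1}\operatorname{cov}(B_{k-1},T_t),\\
\tau(\cM_kT_tDm^k)&\simeq\beta v_k\operatorname{cov}(T_t,S_{k-1})\,\tau(\cM_kDm^{k-1}).
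\end{align*}
The last trace converges to a constant, which equals $\lim\la u_k,m^{k-1}\ra=v_k-v_{k-1}$. Let $b_s=m^{k-1}+su_{k-1}$ and $R_{ts}=q_k+t(v_k-v_{k-1}+sv_{k-1})\simeq\la m^k+tu_k,b_s\ra$. Using the kernel of $u_{k-1}$, we find that $B_ku_k-\beta v_kb$ has kernel $[\cM_kB_k]$, where
\[
b=\iint\big(\xi''(R_{ts})u_{k-1}+tv_{k-1}\xi'''(R_{ts})b_s\big)\de s\,\de t+(v_k-v_{k-1})\int(1-t)\xi'''(R_{t0})\de t\ m^{k-1}.
\]
The first integrand is $\partial_s(\xi''(R_{ts})b_s)$. Integrating the second by parts, we obtain
\[
v_kb=(\xi'(1)-\xi'(q_k))x-v_k\xi''(q_k)m^{k-1}.
\]

Let $\vartheta$ be the right side of the first equation in \eqref{eq:tapiter}, and let $g$ be the vector in parentheses in the second. Since $B_ku_k=\nabla H(x)-\nabla H(m^k)$, we have shown that $\vartheta x-g$ has kernel $I+\beta[\cM_kB_k]$. This also holds for $k=0$. By \eqref{eq:wick}, $Dg$ is asymptotically a multiple of $[S_k\cdots S_0]$. Test against $x$ and $g$, multiplied by arbitrary smooth functions of overlaps; such factors add only a negligible rank one term to the derivative. This gives $\la\vartheta x-g,x\ra\simeq1$ and $\la\vartheta x-g,g\ra\simeq0$. Hence $|\vartheta x-g|^2\simeq\vartheta$, and $\vartheta\ge1$ by Cauchy--Schwarz. Also $\la x,m^{k+1}\ra\simeq q_{k+1}$, and $\la u_j,m^{k+1}\ra\simeq0$ for $j\le k+1$ by comparing lengths. This closes the induction.

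Write $v_{k+1}=\varphi(v_k)$. The map $\varphi$ is increasing, so $v_k$ increases to the smallest root of $\Psi=\mu$ in $(0,1]$. In particular $\mu\ge\mu_*$. By \eqref{eq:induct},
\[
\|Dm^k\|_2^2\simeq\prod_{j<k}\varphi'(v_j)\le C\prod_{j<k}\frac{v_{j+2}-v_{j+1}}{v_{j+1}-v_j}=\frac{C(v_{k+1}-v_k)}{v_1}.
\]
Here we used that $\log\varphi'$ is Lipschitz on $[0,v]$. The right side tends to zero. Multiply $m^k$ by a smooth cutoff restricting the overlaps of $m^0,\dots,m^k$ to a small neighborhood of their limits, and let $k\to\infty$ slowly with $N$. The result is a slow field $m$ satisfying the three displayed relations. For slow $F$ we have $\E\la u_k,F\ra\to0$ for each $k$, so $\E\la x-m,F\ra\to0$. The field $\la x-m,F\ra F$ is also slow, which gives convergence in $L^2$.
\end{proof}

We apply this to posteriors. Let $\nu$ be stationary at $\mu$ with center $m$, and let $x\sim\nu$. With an independent Gaussian $g$ and Brownian motion $W$, set
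\begin{equation}\label{eq:obs}
o=m(x)+\kappa g,\qquad y_s=sx+W_s,\qquad\omega_s=(o,y_{[0,s]}),\qquad\bar m_s=\E[x\,|\,\omega_s].
\end{equation}
Here $\kappa>0$ is constant, or tends to zero so slowly that $\sup\|Dm\|_2/\kappa\to0$. Conditioning on $y_{[0,s]}$ tilts the law by $e^{x\cdot y_s}$, and conditioning on $o$ adds $Dm^\top g/\kappa$ to the score. So $(x,\omega_s)$ is stationary at $\mu+s$ with field $y_s$. Call its center $m_s$; note that $m_0\simeq m$. Bounded functions $a$ of $\omega_s$ are slow. Orthogonality of $x-m_s$ to $m_s-\bar m_s$ and to $\bar m_s-a$ therefore gives
\begin{equation}\label{eq:mmse}
\E|x-\bar m_s|^2\ge v(\mu+s)-o(1),\qquad\E|\bar m_s-a|^2\le\E|m_s-a|^2+o(1).
\end{equation}

\subsection{Transient Sets}

Call $U\subseteq\cS$ \emph{$\gamma$-transient} if $\cI(\nu)\ge\gamma$ for every $\nu$ supported in $U^{+\gamma}$. Below, operator norms are on $L^2(\G)$, and constants do not depend on $U$.

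\begin{lemma}\label{lem:transient}
Given $\gamma,\Delta>0$ there are $\gamma',c,K>0$ such that every $\gamma$-transient $U$ has the following properties.
\begin{enumerate}
\item[(a)] $\gamma\nu(U)\le2\cI(\nu)+o(1)$ for all $\nu$.
\item[(b)] $\|1_UP_t\|\le e^{-\gamma'N}$ for $t\ge\Delta$.
\item[(c)] With probability $1-e^{-cN}$, at most $K$ times $t\in\Delta\mathbb N\cap[0,e^{cN}]$ have $x_t\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply $\sqrt{\de\nu/\de\G}$ by a Lipschitz cutoff equal to one on $U$ and supported in $U^{+\gamma}$. For (b), the semigroup killed outside $U^{+\gamma}$ has norm at most $e^{-\gamma Nt/4}$. For small $t\le\Delta$, \eqref{eq:move} shows that the remaining part of $1_UP_t$ has norm at most $e^{-N}$ on $L^\infty$. It has norm at most $1$ on $L^1$, hence at most $e^{-N/2}$ on $L^2$. Larger $t$ follow by contractivity. For (c), any $K+1$ given times are all visits with probability at most $e^{CN-K\gamma'N}$. Take a union bound with $c<\gamma'/2$ and $K$ large.
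\end{proof}

For $E\in\R$ put $\mu_E=\max(1+p\beta E,\mu_*)$ and
\[
\ell(E)=\frac{E_\infty}2\big(\lambda(\mu_E)+\lambda(\mu_E)^{-1}-2\big).
\]
This function is continuous, vanishes for $E\le\cE$, and increases strictly afterwards. When $y=0$, Proposition~\ref{prop:center} and homogeneity say that $m/|m|$ is asymptotically critical, with energy $E_\infty+\ell(h(x))$.

Let $\mathfrak m^k(x)$ be the iterate \eqref{eq:tapiter} with $y=0$ and $\mu=\mu_{h(x)}$. It is Lipschitz in $x$ with a dimension-free constant, and it lies in the space $\cK_k$ generated by $x$. By Dini's theorem, $v_k\to v(\mu)$ uniformly for bounded $\mu\ge\mu_*$. For small $\eps$ choose $k(\eps)$ with $v-v_{k(\eps)}\le\eps^3$ on the relevant range, and put $\sigma_\eps=\mathfrak m^{k(\eps)}/|\mathfrak m^{k(\eps)}|$.

\begin{definition}
A point $x\in\cS$ is \textbf{$\eps$-settled} if $h(x)\ge\cE-\eps$, $|\mathfrak m^{k(\eps)}(x)|\ge1/2$, and $\sigma=\sigma_\eps(x)$ satisfies
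\[
|\gsp H(\sigma)|<\eps,\qquad|h(\sigma)-E_\infty-\ell(h(x))|<\eps,\qquad\big|\la x,\sigma\ra-q(\mu_{h(x)})^{1/2}\big|<\eps .
\]
\end{definition}

By continuity, for each $\zeta>0$ and all sufficiently small $\eta$,
\begin{equation}\label{eq:dichotomy}
x\text{ is }\eps\text{-settled},\quad\eps\le\eta,\quad h(x)<\cE+\eta\qquad\Longrightarrow\qquad x\in\cT(\zeta).
\end{equation}

\begin{lemma}\label{lem:settled}
For small $\eps'\le\eps$ there is $\gamma>0$ such that the following set is $\gamma$-transient: the points that are not $\eps$-settled, or not $\eps'$-settled, or have $|\sigma_\eps(x)-\sigma_{\eps'}(x)|>\eps$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence $\nu$ with $\cI(\nu)\to0$, supported within $o(1)$ of this set. Take a partition $\sum_j\chi_j(h(x))^2=1$ into windows of width $N^{-1/2}$. The Fisher informations of the normalized measures $\chi_j^2\nu$ have weighted average $\cI(\nu)+o(1)$. Choosing one of them and a subsequence, we may assume that $\nu$ is stationary at some $\mu$. Proposition~\ref{prop:center} then gives all the required bounds with error $O(\eps^{3/2})$, a contradiction.
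\end{proof}

\subsection{Resampling Inside a Well}

Above the threshold, whatever the dynamics sees inside a state can be found from the center of that state.

\begin{proposition}\label{prop:resample}
Given $\eta,\rho,a>0$ and any sufficiently small $\eps$, there are $d,\gamma$ such that for every $A\subseteq\cS$ the following set $U(A)$ is $\gamma$-transient. It consists of the $\eps$-settled $x\in A$ with $h(x)\ge\cE+\eta$ such that $\pp_d(y,A^{+\rho})<e^{-aN}$ for some $y$ within $\sqrt\eps$ of $\sigma_\eps(x)$.
\end{proposition}

\begin{proof}
Suppose not. Let $\eps\to0$ and $d=d_N\to\infty$ along a diagonal sequence, and localize the energy as above. We get $\nu$ stationary at some $\mu>\mu_*$ with $\dist(x,A)\simeq0$ and $\dist(m,\mathcal Y)\simeq0$. Here $\mathcal Y$ is the cone of $y$ with $\pp_{d_N}(y,A^{+\rho})<e^{-aN}$. Use \eqref{eq:obs} with $\kappa\to0$, and choose $\hat m_0\in\mathcal Y$ as a function of $o$ so that $\hat m_0\simeq m$ and $|\hat m_0|\le2$.

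Fix $S$ with $v(\mu+S)<\rho^2/16$ and a small step $\delta$ dividing $S$. Constants below may depend on $S$ and $\mu$ but not on $\delta$. Inequalities between random variables hold up to errors vanishing in probability. Write $v_s,q_s,\lambda_s$ for the values at $\mu+s$, and let $\alpha_s=(1+\lambda_s^2)/v_s$. The limiting spectrum of $\beta\nabla^2H(m_s)$ is a semicircle with edge $2\lambda_s/v_s$. This edge is at most $\alpha_s-2\iota$ for some $\iota>0$. Let $g_s(t)=1/\max(\alpha_s-t,\iota)$ and $R_s=g_s(\beta\nabla^2H(m_s))$. Then
\[
\tau(R_s^2)\simeq\frac{v_s^2}{1-\lambda_s^2}=-\frac{\de v_s}{\de s}.
\]

Write $\Delta$ for increments over $[s,s+\delta]$. Since $m_s$ is slow, $|\Delta m|^2\simeq v_s-v_{s+\delta}=\delta\tau(R_s^2)+O(\delta^2)$. Subtracting the two TAP equations gives $T\Delta m=\Delta W+O(\delta)$, where $T=\alpha_s-\beta\nabla^2H(m_s)$. Also $R_s\Delta W\simeq TR_s^2\Delta W$, because $\Delta W$ is independent of $(x,\omega_s)$. Hence $\la\Delta m,R_s\Delta W\ra=\delta\tau(R_s^2)+O(\delta^{3/2})$, and
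\begin{equation}\label{eq:increment}
|\Delta m-R_s\Delta W|^2\le C\delta^{3/2}.
\end{equation}

Let $\hat g_s$ be a polynomial within $\delta$ of $g_s$ on a large interval, and let $\hat R_s=\hat g_s(\beta\nabla^2H(\hat m_s))$. Define $\hat m_{s+\delta}$ as the projection of $\hat m_s+\hat R_s(\Delta y-\delta\hat m_s)$ onto the ball of radius $2$. Put $e_s=m_s-\hat m_s$. Before projection, the new error is
\[
(I-\delta\hat R_s)e_s+\big(\Delta m-\hat R_s\Delta W-\delta\hat R_s(x-m_s)\big).
\]
The first term is slow, as is its product with $\hat R_s$. So the two terms are asymptotically orthogonal by Proposition~\ref{prop:center}. Lipschitz functions of symmetric matrices are Lipschitz in $\|\cdot\|_2$, which gives $\|\hat R_s-R_s\|_2\le C|e_s|+\delta$. With \eqref{eq:increment} we get $|e_{s+\delta}|^2\le(1+C\delta)|e_s|^2+C\delta^{3/2}$. Thus $|e_s|^2\le C\sqrt\delta$ for $s\le S$. In particular $\hat m_S\in A^{+\rho}$ with probability tending to one.

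Given $o$, let $\mathbb Q$ be the law under which $y$ has drift $\hat m_s$ on each step $[s,s+\delta]$. Its true drift at time $u$ is $\bar m_u$. By Girsanov's theorem and \eqref{eq:mmse}, the expected relative entropy of the true law with respect to $\mathbb Q$ is at most
\[
\frac N2\sum_s\delta\,\E|\bar m_{s+\delta}-\hat m_s|^2\le C\sqrt\delta N .
\]
So for small $\delta$ and some value of $o$, $\mathbb Q[\hat m_S\in A^{+\rho}]\ge e^{-aN}$. Under $\mathbb Q$ the vectors $(\Delta y-\delta\hat m_s)/\sqrt\delta$ are independent seeds, and $\hat m_S$ lies in a Krylov space of bounded depth generated by $\hat m_0$. This contradicts $\hat m_0\in\mathcal Y$.
\end{proof}

\section{Wells Above the Threshold}\label{sec:wells}

Define the set of \emph{wells}
\[
\cW(\zeta,\eps)=\{\sigma\in\cS:\ h(\sigma)>E_\infty+\zeta,\ |\gsp H(\sigma)|<\eps\}.
\]
The Hessian at a well may have outlying eigenvalues, so a well need not trap the dynamics.

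\subsection{Revealing the Disorder}

Fix a deterministic $\cK_0$ of dimension at most two. Let $\Pi_j$ project onto $\cK_j^\perp$. Put $\phi(y)=\sqrt p\,y^{\otimes n}$ and $F_j=\Sym^n\cK_j\ominus\Sym^n\cK_{j-1}$, with $\cK_{-1}=0$. At stage $j$ we reveal $J$ on $\Sym(\cK_j^{\otimes n}\otimes\R^N)$. The newly revealed space is the orthogonal sum of a subspace of $\Sym^p\cK_j$ and $\Sym(F_j\otimes\cK_j^\perp)$. Accordingly, the new part of $h$ is
\[
h_j(y)+\la y,U_j\phi(y)\ra .
\]
Here $h_j$ is a homogeneous polynomial on $\cK_j$, and $U_j:F_j\to\cK_j^\perp$ is extended by zero on $F_j^\perp$. Given the earlier stages and the seeds $z_1,\dots,z_j$, their coordinates in orthonormal bases are independent $N(0,1/N)$. The range of $U_j$ lies in the \emph{layer} $\cK_{j+1}\ominus\cK_j$. Define
\[
\delta_j^2=\|h_j\|_{\rm HS}^2+\min(1,\|U_j^*U_j-I\|_{\rm op}^2).
\]
Gaussian concentration of norms and singular values gives $\E[e^{c_0N\delta_j^2}\,|\,\text{past}]\le C_j$, with $c_0>0$ absolute. Hence
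\begin{equation}\label{eq:budget}
\PP\Big[\sum_{k<j\le d}\delta_j^2\ge t\ \Big|\ \text{stages }0,\dots,k\Big]\le C_de^{-c_0tN}.
\end{equation}
It is essential that the rate does not depend on $d$.

Let $U=\sum_{j\le d}U_j$, and let $y\in\cK_d\cap\cW(\zeta,\eps)$ with $h(y)$ bounded. Define $\lambda\in(0,1)$ by $h(y)=E_\infty(\lambda+\lambda^{-1})/2$, so that $\lambda\le1-c_\zeta$. Put
\[
\chi=\lambda/\sqrt{pn},\qquad w=y-\chi U\phi(y),\qquad A=U\,D\phi(y).
\]
We have $\nabla H(y)=U\phi(y)+A^*y+\sum_j\nabla h_j(y)$, $D\phi^*\phi=pny$ and $ph(y)=\chi^{-1}+pn\chi$. Substituting gives
\begin{equation}\label{eq:fock}
(I-\chi A^*)w=\chi\sum_{j\le d}\nabla h_j(y)+\chi^2D\phi^*(U^*U-I)\phi-\chi\gsp H(y).
\end{equation}

\begin{lemma}\label{lem:tail}
If $\sum_{k<j\le d}\delta_j^2\le\delta^2$ and $\delta$ is small depending on $\zeta$, then $|\Pi_kw|\le C_\zeta(\delta+\eps)$.
\end{lemma}

\begin{proof}
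The map $A$ sends each layer into strictly later ones and vanishes on $\cK_d^\perp$. So applying $\Pi_k$ to \eqref{eq:fock} removes all stages $j\le k$. We obtain $|(I-\chi\bar A^*)\Pi_kw|\le C(\delta+\eps)$, where $\bar A=\Pi_kA\Pi_k$. Since $|D\phi(y)u|^2=\xi''(1)|u|^2+\xi'''(1)\la y,u\ra^2$, for $u\perp\cK_k$ we have
\[
|\chi\bar Au|^2\le(1+\delta)\lambda^2\big(|u|^2+(p-2)\la y,u\ra^2\big).
\]
Group the layers into $O(\kappa^{-2})$ consecutive blocks, each of which is a single layer or carries at most $\kappa^2$ of the squared norm of $y$. For $\kappa,\delta$ small depending on $\zeta$, every diagonal block of $\chi\bar A$ has norm at most $1-c_\zeta/2$. Indeed the block of a single layer is zero. The operator is bounded and block triangular with boundedly many blocks. Thus $\|(I-\chi\bar A)^{-1}\|\le C_\zeta$.
\end{proof}

\subsection{Few Threshold Points Lead to Wells}

\begin{proposition}\label{prop:doors}
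We have $\E[1_{\rm regular}\G(\cT(\eta))]\le e^{N(\Phi+o_\eta(1))}$. For every $\zeta>0$ there are $\eps,a,\eta>0$ such that for every fixed $d$, with $\cW=\cW(\zeta,\eps)$,
\[
\E\Big[1_{\rm regular}\int\pp_d(x,\cW)\,\de x\Big]\le e^{-aN},\qquad
\E\Big[1_{\rm regular}\int_{\cT(\eta)}\pp_d(x,\cW)\,\G(\de x)\Big]\le e^{N(\Phi-a)} .
\]
\end{proposition}

\begin{proof}
For the uniform start take $\cK_0=0$ and $x=z_1/|z_1|$. If $\sum\delta_j^2$ and $\eps$ are small, Lemma~\ref{lem:tail} makes $w$ small. Then $1=|y|^2$ is close to $\chi^2p=\lambda^2/n$, which is impossible. Now apply \eqref{eq:budget}.

\emph{Step 1: counting.} Let $x\in\cT(\eta)$ with witness $\sigma_0$. We take $\iota$ small, then $K$ large, then $\eta\le1/K$, and write $o(1)$ for errors that vanish in this order. For $\sigma=\sqrt{1-|e|^2}\sigma_0+e$ with $e\perp\sigma_0$,
\[
\gsp H(\sigma)=Te+O(\eta+|e|^2),
\]
where $T$ is the compression of $\nabla^2H(\sigma_0)-2\sqrt{pn}$ to $\sigma_0^\perp$. The Gaussian measure with precision $K(T^2+\iota)$ concentrates on $|e|^2\le2/(K\iota)$. There $K|\gsp H(\sigma)|^2=K|Te|^2+o(1)$. By the semicircle law, $\tau\log(T^2+\iota)=\log(pn)+1+o(1)$. The sphere has area $(2\pi e)^{N/2+o(N)}$. Consequently
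\begin{equation}\label{eq:count}
\int1_{\mathcal F}\,e^{-KN|\gsp H(\sigma)|^2/2}\de\sigma\ge\exp N\big(-\tfrac12\log(Kpn)-1-o(1)\big),
\end{equation}
where $\mathcal F$ requires $h(\sigma)=E_\infty+o(1)$ and $\la x,\sigma\ra=\sqrt{q_*}+o(1)$.

Insert \eqref{eq:count} into the integral over $x$ and use Fubini's theorem. Fix $\sigma$ and $x=\sqrt q\sigma+\sqrt{1-q}\,u$, with $u\perp\sigma$ a unit vector. Then $h(x)$ is the sum of $q^{p/2}h(\sigma)$, a linear function of $\gsp H(\sigma)$, and a Gaussian remainder of variance $(\xi_*+o(1))/N$. These three terms are independent, and the coordinates of $\gsp H(\sigma)$ have variance $p$. Therefore
\[
\E\big[1_{\mathcal F}e^{\beta H(x)-KN|\gsp H(\sigma)|^2/2}\big]\le\exp N\Big(-\frac{E_\infty^2}2-\frac12\log(Kp)+\beta q_*^{p/2}E_\infty+\frac{\beta^2\xi_*}2+o(1)\Big).
\]
The admissible pairs have measure $(1-q_*)^{N/2}e^{o(1)N}$. Since $\frac12\log n+1-E_\infty^2/2=\Sigma$, the total is $e^{N(\Phi+o(1))}$. This proves the first assertion.

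\emph{Step 2: the tilted law.} Reweight the law of $H$ by the integrand of the last display, and take $\cK_0=\operatorname{span}(\sigma,u)$. It suffices to show that $H$ is regular and $\cK_d$ meets $\cW$ with probability at most $e^{-2aN}$, for some $a>0$ independent of $d$ and of large $K$. The weight involves only stage $0$, so \eqref{eq:budget} still holds. Put $\vartheta^2=v_*/q_*\le1/(n-1)$, $s=\la y,\sigma\ra$ and $t=\la y,u\ra$. Under the tilt, $U_0^*U_0$ is close to the projection off $\sigma^{\otimes n}$, and $h_0(y)$ is close to
\[
E_\infty s^p+\beta q_*^{p/2}\big((s+\vartheta t)^p-s^p-ps^n\vartheta t\big).
\]
For any fixed tolerance and large $K$, these approximations fail with an exponential rate depending only on the tolerance.

Suppose no $a$ and $\eps$ work. Let $\eps$, the tolerance and $\sum_{j>0}\delta_j^2$ tend to zero, and extract a limit of $(s,t,\lambda)$, with $\lambda<1$. By Lemma~\ref{lem:tail}, $w-s\sigma-tu\to0$ and $A^*w\to0$. From $|y|=1$ we get
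\begin{equation}\label{eq:norm}
1=s^2+t^2+\lambda^2(1-s^{2n})/n .
\end{equation}
Project \eqref{eq:fock} onto $u$ and $\sigma$, using $\chi E_\infty=2\lambda/p$ and $\chi\beta q_*^{p/2}=\lambda/(pn\vartheta^2)$. With $b=\lambda s^{n-1}\in(-1,1)$, the two equations become
\[
\vartheta t=\frac\lambda n\big((s+\vartheta t)^n-s^n\big),\qquad s+sb^2=2sb+\frac t\vartheta(1-b).
\]
The second says $t=\vartheta s(1-b)$, so $s\ne0$ by \eqref{eq:norm}. With $r=\vartheta^2(1-b)>0$, the first says $1=b\frac{(1+r)^n-1}{nr}$. Thus $b>0$, and
\[
1\le b(1+r)^{n-1}\le be^{1-b}<1,
\]
a contradiction.
\end{proof}

\subsection{Chains of Wells}

An \emph{$r$-chain} is a finite sequence whose consecutive points are within distance $r$.

\begin{proposition}\label{prop:chain}
For every $\zeta>0$ there are $r,\eps_1,C_1>0$ with the following property. For $\eps\le\eps_1$ and $a>0$ there is $d$ such that, with probability $1-e^{-cN}$ over $H$,
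\[
\pp_d(y,\{\sigma'\}^{+C_1\eps})\ge e^{-aN}
\]
whenever $\sigma'\in\cW(\zeta,\eps)$ is joined by an $r$-chain in $\cW(\zeta,\eps_1)$ to a point within $r$ of $y$.
\end{proposition}

\begin{proof}
\emph{Step 1: one link.} We first prove the conclusion for regular $H$ when $|y-\sigma'|\le3r$. Let $e=\sigma'-y$, $\alpha=ph(\sigma')$ and $M=\nabla^2H(y)$. Then
\[
\nabla H(y)-\alpha y=(\alpha-M)e+O(|e|^2+\eps).
\]
For small $r$ the limiting spectrum of $M$ lies below $\alpha-2\zeta$. Let $g$ be a polynomial within $\kappa\eps$ of $1/\max(\alpha-t,\zeta)$ on $[-C,C]$, and let $f(t)=1-(\alpha-t)g(t)$. Then $\|f(M)\|_2\le C\kappa\eps$. For a seed $z$ put
\[
y'=y+g(M)(\nabla H(y)-\alpha y)+f(M)z/\kappa .
\]
If $z$ had mean $\kappa e$, we would have $|y'-\sigma'|\le C_\zeta(|e|^2+\eps)$ with probability at least $1/2$. By Cauchy--Schwarz, this has probability at least $e^{-\kappa^2N}/4$ for a centered seed. Take $r\le1/(6C_\zeta)$, iterate $O(\log(1/\eps))$ times, and choose $\kappa$ small.

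\emph{Step 2: chains can be shortened.} By Step 1 and \eqref{eq:compose}, it suffices to bound the length of shortest chains by a constant. Choose $j_0$ large and $\delta,\eps_1$ small, depending on $\zeta$ and $r$. Suppose that $\sigma_0,\dots,\sigma_M$ is a shortest chain between its endpoints, so that $|\sigma_i-\sigma_j|>r$ for $|i-j|\ge2$. Take $\cK_0=0$. The line $\cK_1$ passes within $r$ of $\sigma_0$ with probability at least $e^{-C_rN}$. Follow the chain using Step 1, with $a=2^{-i}$ at the $i$-th link. We obtain $L$ and depths $d_i$, all independent of $M$, such that the following event has probability at least $e^{-LN}$ over the seeds:
\begin{equation}\label{eq:manywells}
\text{there are }y_i\in\cK_{d_i}\cap\cW(\zeta/2,C\eps_1),\ i\le M,\text{ with }|y_i-y_j|\ge r/2\text{ for }|i-j|\ge2 .
\end{equation}

Suppose that $\sum_{k<j\le d}\delta_j^2\le\delta^2$, and let $y=y_i$ with $d_i\le d$. For $j\ge k$, the part of $\phi(y)$ orthogonal to $\Sym^n\cK_j$ has squared norm $\xi'(1)-\xi'(1-|\Pi_jy|^2)\le pn|\Pi_jy|^2$. Lemma~\ref{lem:tail} gives
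\[
|\Pi_{j+1}y|\le\lambda(1+\delta)|\Pi_jy|+C_\zeta(\delta+\eps_1).
\]
So all such $y_i$ are within $r/10$ of $\cK_{k+j_0}$. Their number is bounded in terms of $k$, by packing. Hence for each $k$ there is $k'>k$ such that, for $M$ large, \eqref{eq:manywells} forces $\sum_{k<j\le k'}\delta_j^2>\delta^2$. Iterating, for a large constant $M$ it forces $\sum_{j\le d_M}\delta_j^2\ge(L+2)/c_0$. By \eqref{eq:budget}, the probability that $H$ is regular and has such a chain is at most $Ce^{LN}e^{-(L+2)N}$.
\end{proof}

\section{Completing the Proofs of Theorems~\ref{thm:energy} and \ref{thm:edwards}}

For $\eta>0$ put $\zeta_\eta=\ell(\cE+\eta)/2$. Let $\eps_\eta\le\min(\eta,\zeta_\eta)$ be small enough that Proposition~\ref{prop:doors} applies to $\cW_\eta=\cW(\zeta_\eta/2,2\eps_\eta)$. Define
\[
\cX_\eta=\{x:\ x\text{ is }\eps_\eta\text{-settled and }h(x)\ge\cE+\eta\}.
\]
Since $\sigma_{\eps_\eta}$ is Lipschitz near $\cX_\eta$, there are $r_0,d_0$ with
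\begin{equation}\label{eq:target}
\pp_{d_0}(y,\cW_\eta)=1\qquad\text{for }y\in\cX_\eta^{+r_0}.
\end{equation}
Lemma~\ref{lem:euler} and Proposition~\ref{prop:doors} then give, uniformly for $t$ in any bounded interval,
\begin{equation}\label{eq:short}
\PP[x_t\in\cX_\eta]\le e^{-cN}.
\end{equation}

\subsection{The Free Energy at Bounded Times}

\begin{proposition}\label{prop:free}
For every $\delta>0$ there are an integer $T_0$ and $c>0$ such that $\PP[f_{T_0}(x_{T_0})\le e^{-N(\Phi-\delta)}]\ge1-e^{-cN}$.
\end{proposition}

\begin{proof}
Let $F_t=-N^{-1}\int\log f_t\,\de\nu_t$. For regular $H$ it is bounded, and $F_t'=\cI(\nu_t)$. We claim that for some $T_0$, $\PP[F_{T_0}\ge\Phi-\delta/2]\ge1/2$ for all large $N$.

Suppose not. For each $T\ge2$ choose a deterministic $t\in[1,T]$ with $\E[1_{\rm regular}\cI(\nu_t)]\le C/T$. Let $m^k$ be the iterate \eqref{eq:tapiter} with $y=0$ and $\mu=\mu_*$. In \eqref{eq:euler} the scalars $h(\tilde x_j)$ concentrate, and $x_0$ is asymptotically a Gaussian vector. So along subsequences, $m^k(x_t)$ is approximated in probability, to any accuracy, by a first-order algorithm. Theorem~\ref{thm:entropy} therefore applies to it with radius $\rho/2$.

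Now let $T\to\infty$ slowly and choose realizations of $H$. We obtain regular Hamiltonians and measures $\nu=\nu_t$ with $\cI(\nu)\to0$ and $F_t<\Phi-\delta/2$. We can require that $\nu(\cX_{1/j})\to0$ for each $j$, by \eqref{eq:short}, and that the conclusion of Theorem~\ref{thm:entropy} hold under $\nu$ for each $m^k$. By Lemmas~\ref{lem:transient}(a) and \ref{lem:settled}, $\nu$ is stationary at $\mu_*$. Its center $m$ has $|m|^2\simeq q_*\ge1/2$, and satisfies the conclusion of Theorem~\ref{thm:entropy} with radius $\rho/4$.

Fix $\eps>0$, and use \eqref{eq:obs} with $\kappa=\rho(p,\eps)/32$. Write $I$ for mutual information divided by $N$. The points $a$ with $\nu(|m-a|\le4\kappa)>e^{-N(\Sigma-\eps)}$ and $|a|\ge1/2$ are covered by at most $e^{N(\Sigma-\eps)}$ balls of radius $8\kappa$ centered at such points. So $m$ is typically not among them. Thus for typical $o$, the event $|m-o|\le2\kappa$ has posterior probability near one and prior probability at most $e^{-N(\Sigma-\eps)}$. This gives $I(x;o)\ge\Sigma-\eps-o(1)$. The I-MMSE identity \cite{GSV} and \eqref{eq:mmse} give
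\[
I(x;y_S\,|\,o)=\frac12\int_0^S\E|x-\bar m_s|^2\de s\ge\frac12\int_0^Sv(\mu_*+s)\,\de s-o(1).
\]

Let $\hat y=y_S/|y_S|$, so that $\E|x-\hat y|^2\le C/S$. We have $I(x;o\,|\,y_S)\le\E|m-m^k(\hat y)|^2/(2\kappa^2)$. This is arbitrarily small for large $k$ and then large $S$. Next compare the law of $y_S$ with the centered Gaussian of variance $S+S^2$, and apply data processing to $\hat y$. As $N^{-1}\log(\de\nu/\de x)$ is $C$-Lipschitz,
\[
I(x;y_S)\le\frac12\log(1+S)-\frac1N\E\log\frac{\de\nu}{\de x}(\hat y)\le\frac12\log(1+S)+F_t-\beta\cE+\frac C{\sqrt S}+o(1).
\]
Combining these estimates by the chain rule,
\[
\liminf F_t\ge\beta\cE+\Sigma+\frac12\int_0^\infty\Big(v(\mu_*+s)-\frac1{1+s}\Big)\de s .
\]
Substituting $s=\Psi(v)-\mu_*$, the integral equals $\log v_*-\beta^2\xi_*$. By \eqref{eq:E} and \eqref{eq:Phi} the right side is $\Phi$. This contradiction proves the claim.

It remains to see that $N^{-1}\log f_{T_0}(x_{T_0})$ concentrates exponentially about a constant. The function $N^{-1}\log P_{T_0}e^{-\beta H}(x)$ is Lipschitz in $x$. By Girsanov's theorem and H\"older's inequality, it is also Lipschitz in regular $J$, with a constant depending on $T_0$. By Lemma~\ref{lem:euler} we may replace $x_{T_0}$ by \eqref{eq:euler}, with arbitrarily small error. The result is a Lipschitz function of $J$ and the Gaussian vectors, in our normalized metric, on a set of probability $1-e^{-cN}$. Extend it to a Lipschitz function everywhere and apply Gaussian concentration.
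\end{proof}

On the event of Proposition~\ref{prop:free}, and given $H$,
\begin{equation}\label{eq:dominate}
\text{the law of }(x_t)_{t\ge T_0}\text{ is at most }e^{-N(\Phi-\delta)}\text{ times the stationary path measure with marginal }\G .
\end{equation}

\subsection{Shortening a Successful Trajectory}

\begin{proposition}\label{prop:never}
Fix $\eta>0$. For every sufficiently small $\Delta$ with $1/\Delta\in\mathbb N$ there is $c>0$ such that, with probability $1-e^{-cN}$, $x_t\notin\cX_\eta$ for all $t\in\Delta\mathbb N\cap[0,e^{cN}]$.
\end{proposition}

\begin{proof}
All times in this proof lie in $\Delta\mathbb N\cap[0,e^{cN}]$. We choose $c$ last and freely discard exponentially unlikely events.

\emph{Constants.} Proposition~\ref{prop:doors} for $\cW_\eta$ provides $a>0$ and a threshold set $\cT=\cT(\eta_0)$. Choose $\eta_1$ so that \eqref{eq:dichotomy} holds with $(\zeta,\eta)=(\eta_0,\eta_1)$. Take $r,\eps_1,C_1$ from Proposition~\ref{prop:chain} for $\zeta_1=\zeta_{\eta_1}$, with $\eps_1\le\min(r,\eta_1,\zeta_1)$. Every $\eps_1$-settled $x\notin\cT$ then has $h(x)\ge\cE+\eta_1$ and $\sigma_{\eps_1}(x)\in\cW(\zeta_1,\eps_1)$. Choose $r_1\le r_0$ so that $|\sigma_{\eps_1}(y/|y|)-\sigma_{\eps_1}(x)|\le r$ whenever $x$ is $\eps_1$-settled and $|y-x|\le r_1$.

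By \eqref{eq:move}, for small $\Delta$ the positions at consecutive times are within $r_1$. By Lemmas~\ref{lem:transient} and \ref{lem:settled}, at most $K_1$ times fail to be $\eps_1$-settled. Put $b=a/(12(K_1+2))$, and choose $\rho$ so that the exponent in \eqref{eq:harnack} is at most $bN$ for $\alpha=2$, $t\ge\Delta$ and $|x-x'|\le2\rho$. Take $\eps_2\le\min(\eps_1,C_1^{-2})$ from Proposition~\ref{prop:resample} with parameters $(\eta_1,\rho,b)$.

Given sets $A_0',\dots,A_{K_1+1}'$ depending only on $H$, call a time \emph{good} if $x_t$ is $\eps_1$- and $\eps_2$-settled, $|\sigma_{\eps_1}(x_t)-\sigma_{\eps_2}(x_t)|\le\eps_1$, and $x_t\notin\bigcup_iU(A_i')$. All but $K_2$ times are good. \emph{The constant $K_2$ does not depend on the sets}, so we may use it to define them.

\emph{The sets.} Let $\cD(u,d)=\{y:\pp_d(y,\cW_\eta)\ge e^{-uN}\}$. With depths $d_i$ chosen successively below, put
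\[
A_i=\big\{x\in\cS:\{x\}^{+r_1}\subseteq\cD(6ib,d_i)\big\},\qquad
A_i'=\Big\{x\in\cS:\max_{1\le j\le K_2+1}P_{j\Delta}1_{A_i}(x)\ge e^{-bN}\Big\}.
\]
Then $\cX_\eta\subseteq A_0$ by \eqref{eq:target}. By \eqref{eq:harnack}, Lemma~\ref{lem:euler} and \eqref{eq:compose}, there is $d_i'$ with
\begin{equation}\label{eq:back}
(A_i')^{+\rho}\subseteq\cD((6i+4)b,d_i').
\end{equation}
By the Markov property and a union bound, we may assume that $x_s\in A_i'$ whenever $x_t\in A_i$ and $0<t-s\le(K_2+1)\Delta$.

Consider an interval $[s,s']$ of $\eps_1$-settled times outside $\cT$, where $s'$ is good and $x_{s'}\in A_i'$. The points $\sigma_{\eps_1}(x_t)$, followed by $\sigma'=\sigma_{\eps_2}(x_{s'})\in\cW(\zeta_1,\eps_2)$, form an $r$-chain in $\cW(\zeta_1,\eps_1)$. From any point within $r_1$ of $x_s$, a bounded number of gradient evaluations leads to within $r$ of the start of this chain. Proposition~\ref{prop:chain} then leads to within $\sqrt{\eps_2}$ of $\sigma'$, with probability at least $e^{-bN}$. Since $x_{s'}\notin U(A_i')$, from there we reach $(A_i')^{+\rho}$ with probability at least $e^{-bN}$. By \eqref{eq:back}, for a suitable constant $d_{i+1}$,
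\begin{equation}\label{eq:epoch}
x_s\in A_{i+1}.
\end{equation}
The length of $[s,s']$ plays no role here.

\emph{Going backwards.} Take $T_0$ from Proposition~\ref{prop:free} with $\delta=a/4$. Suppose $s_0$ is the first time in $\cX_\eta$. By \eqref{eq:short}, on any bounded interval the trajectory avoids $\cX_\eta\cup\cX_{\eta_1}$. All but boundedly many times are $\eps_{\eta_1}$-settled. So by \eqref{eq:dichotomy} there is a visit to $\cT$ in $[T_0,s_0)$. Let $t_0$ be the last one.

Suppose $s_i>t_0$ and $x_{s_i}\in A_i$. Let $s_i'$ be the last time in $[t_0,s_i)$ that is good or equal to $t_0$. Then $s_i-s_i'\le(K_2+1)\Delta$, so $x_{s_i'}\in A_i'$. If $s_i'=t_0$, stop. Otherwise let $s_{i+1}>t_0$ be minimal such that all times in $[s_{i+1},s_i']$ are $\eps_1$-settled. By \eqref{eq:epoch}, $x_{s_{i+1}}\in A_{i+1}$. The time $s_{i+1}-\Delta$ either equals $t_0$ or is not $\eps_1$-settled. So we stop with $i\le K_1+1$, and \eqref{eq:back} gives
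\[
x_{t_0}\in\cT\cap\cD(a/2,d),\qquad d=\max_id_i' .
\]
By Proposition~\ref{prop:doors} this set has expected $\G$-measure at most $e^{N(\Phi-a/2)}$ on the regular event. By \eqref{eq:dominate}, the probability of visiting it at a given time after $T_0$ is at most $e^{-aN/4}$. A union bound finishes the proof.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorems~\ref{thm:energy} and \ref{thm:edwards}]
We first show that for every $\eta$ there are $T,c$ with
\begin{equation}\label{eq:always}
\PP\big[x_t\in\cT(\eta)\text{ for all }t\in[T,e^{cN}]\big]\ge1-e^{-cN}.
\end{equation}
By \eqref{eq:move} it suffices to prove this for $\cT(\eta/2)$ on a fine grid $\Delta\mathbb N$. By \eqref{eq:dichotomy} and Lemma~\ref{lem:settled}, for small $\eta'$ the set $U=\cS\setminus(\cT(\eta/2)\cup\cX_{\eta'})$ is transient. Proposition~\ref{prop:never} excludes visits to $\cX_{\eta'}$, so we must exclude visits to $U$.

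Let $\|1_UP_\Delta\|\le e^{-\gamma'N}$. Choose $\zeta$ so that $\G(\cT(\zeta))\le e^{N(\Phi+\gamma'/4)}$ with probability $1-e^{-cN}$. The preceding reasoning with $\zeta$ in place of $\eta/2$, together with Lemma~\ref{lem:transient}(c), shows that all but $K$ integer times up to $e^{cN}$ are spent in $\cT(\zeta)$. Take $T_0$ from Proposition~\ref{prop:free} with $\delta=\gamma'/4$. After decreasing $c$, a visit to $U$ at a grid time $t\ge T_0+K+2$ is then surrounded by visits to $\cT(\zeta)$ at integer times $t'<t<t''$ within $K+2$ of $t$. By \eqref{eq:dominate}, each such triple has probability at most
\[
e^{-N(\Phi-\gamma'/4)}\int1_{\cT(\zeta)}\,P_{t-t'}1_UP_{t''-t}1_{\cT(\zeta)}\,\de\G\le e^{-\gamma'N/2}.
\]
A union bound proves \eqref{eq:always}, and hence the first part of Theorem~\ref{thm:energy}.

The upper bound of \cite{Sel} provides $\delta>0$ such that, on every bounded time interval, $h(x_t)\le E_\infty-2\delta$ with probability $1-e^{-cN}$. It follows that $\cE\le E_\infty-2\delta$. Taking $\eta=\delta$ gives the second part.

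We turn to Theorem~\ref{thm:edwards}. For small $\eta$, Proposition~\ref{prop:doors} gives $\G(\cT(\eta))\le e^{N(\Phi+\delta/2)}$ with probability $1-e^{-cN}$. In that case $\nu_t(\cT(\eta)\cap\{f_t<e^{-N(\Phi+\delta)}\})\le e^{-\delta N/2}$. With \eqref{eq:always} this proves the lower bound on $f_t(x_t)$.

By \eqref{eq:dominate} with $\delta/2$, we can write $\nu_t=\nu'+\nu''$, where $\nu'\le e^{-N(\Phi-\delta/2)}\G$ and $\nu''$ has expected mass at most $e^{-cN}$. On the set $\{f_t>2e^{-N(\Phi-\delta/2)}\}$ we have $\nu_t\le2\nu''$, which proves the upper bound on $f_t(x_t)$. Finally $\nu'(\cT(\eta))\ge1/2$ with probability $1-e^{-cN}$, and then $\G(\cT(\eta))\ge e^{N(\Phi-\delta)}$.
\end{proof}

\end{document}
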